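\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}

\begin{document}

\noindent NEARLY EXACT NORMALITY OF A RANDOMIZED BRESLOW ESTIMATOR AND ITS COST IN VARIANCE
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

We study the Cox model with bounded covariates, a bounded follow-up density, nonsingular information, and a positive probability of remaining at risk until the end of the study. For fixed time points, and for $L$ between suitable multiples of $\log n$ and $n$, we construct a randomized version of the partial likelihood and Breslow estimators. Outside an event of probability $\e^{-L}$, it equals the true value plus a centered Gaussian vector whose covariance matrix is observed. After normalization, this matrix is within $O((L/n)^{1/3})$ of the efficient one. No estimator improves on this order at distributions where the asymptotic variance has a nonzero derivative in the least favorable direction. By letting the number of time points grow, we obtain randomized simultaneous confidence bands that agree with the usual ones to first order and have coverage error at most $\exp(-n^a)$, for any $a<1/4$ and $n$ large.
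\vskip 4mm

\noindent 1. INTRODUCTION

Inference in the proportional hazards model of Cox (1972) rests on a normal approximation. The maximum partial likelihood estimator $\hat\beta$ and the Breslow estimator $\Lambda_n$ of the baseline cumulative hazard $\Lambda_0$ are jointly asymptotically Gaussian (Tsiatis, 1981; Andersen and Gill, 1982) and efficient (Begun et al., 1983). Lopuha\"a and Nane (2013) refined the first of these facts. They wrote $\Lambda_n-\Lambda_0$ as an average of independent variables, a term linear in $\hat\beta-\beta_0$, and a remainder of order essentially $n^{-1}$. Their representation was meant to stand in for a strong Gaussian approximation, and to lead to limit distributions and variance estimates. Durot and Musta (2019) used it in their analysis of isotonic estimation, where they obtained a local embedding for the increments of $\Lambda_n$.

Three errors separate such a representation from an exact Gaussian statement: there is a remainder, the average is not normal, and its variance is unknown. Higher order methods reduce their effect by powers of $n$. Edgeworth expansions and bootstrap approximations were given by Gu (1992) for Cox regression and by Strawderman and Wells (1997) for the Nelson--Aalen estimator. In smooth problems, each iteration of the bootstrap gains a further power (Hall and Martin, 1988). Simultaneous bands are usually calibrated by resampling; see Lin et al.\ (1994), Dobler et al.\ (2019), and Lin et al.\ (2026). We know of no efficient procedure in the Cox model for which the error of the normal approximation has been shown to decrease faster than every power of $n$.

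In this paper, we show that all three errors can be removed, up to an almost exponentially small probability, by giving up a vanishing amount of efficiency, and we determine the order of that amount. We work under the boundedness and nondegeneracy conditions (A1) and (A2) below, which require no smoothness of the baseline hazard. Let $\theta$ consist of $\beta_0$ and the values of $\Lambda_0$ at finitely many points. For $L$ between suitable multiples of $\log n$ and $n$, Theorem~\ref{th:main} provides a randomized estimator $\tilde\theta$ and an observed matrix $\tilde\Sigma$ such that
\begin{equation}\label{eq:intro}
\tilde\theta=\theta+n^{-1/2}\tilde\Sigma^{1/2}\zeta
\qquad\text{with probability at least }1-\e^{-L},
\end{equation}
where $\zeta$ is standard normal and independent of $\tilde\Sigma$. The matrix $\tilde\Sigma$ is within $O((L/n)^{1/3})$ of the efficient covariance matrix. Theorem~\ref{th:lower} shows that every estimator with property~\eqref{eq:intro} pays this order, wherever the asymptotic variance has a nonzero derivative in the least favorable direction. At such distributions, \eqref{eq:intro} is therefore compatible with efficiency if and only if $L=o(n)$. Theorem~\ref{th:band} gives simultaneous bands for $\Lambda_0$ with the usual first order behavior and coverage error at most $\exp(-n^a)$, for any $a<1/4$. These results describe what is attainable. They concern a modification of the Breslow estimator, and we make no claim that the constants are of practical size.

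The construction has two parts. The linear term is made Gaussian by a signed kernel, which turns out to be positive except on a negligible set. The remainder is estimated from a small reserve of observations, by a statistic that is itself Gaussian and centered at the right value. To produce that statistic, we carry out the expansion of Lopuha\"a and Nane (2013) in a Banach algebra whose norm measures the cost of bounded unbiased estimation.

Several ingredients have antecedents. Turning data into Gaussian observations by randomization belongs to the theory of Le Cam (1986); Carter (2002) gives a polynomial error bound for multinomial data. Lou et al.\ (2024) obtain very accurate reductions between location models by repairing a signed kernel. Our kernel comes from the Poisson estimator of an exponential (Wagner, 1987). Bounded unbiased estimation by sequential sampling is the Bernoulli factory problem of Keane and O'Brien (1994), and we use both the doubling theorem and the power series method of Nacu and Peres (2005).

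Section 2 contains the notation and assumptions. The preparatory lemmas and the representation are in Section 3. Section 4 proves the lower bound, and Section 5 treats confidence bands.
\vskip 3mm

\noindent 2. BACKGROUND, NOTATION, AND ASSUMPTIONS

We observe independent copies $Y_1,\ldots,Y_n$ of $Y=(T,\Delta,Z)$, where $n\ge2$. Here $T$ is the minimum of a survival time and a censoring time, $\Delta$ indicates that the survival time was observed, and $Z\in\R^p$ is a time invariant covariate. Given $Z=z$, the two times are independent and the survival time has hazard $\lambda_0(x)\e^{\beta_0'z}$. The study ends at time $1$, when all remaining subjects are censored. The case $p=0$ is allowed. We write $P$ for the law of $Y$, $P_n$ for the empirical measure, and $Qf$ or $Q[f]$ for $\int f\dd Q$.

It is convenient to regard the estimators as functionals. For a probability measure $Q$, let
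\[
D_Q^{(j)}(\beta,x)=Q\big[\ind{T\ge x}Z^{\otimes j}\e^{\beta'Z}\big],\qquad j=0,1,2,
\]
and put $\Phi_Q=D^{(0)}_Q$, $E_Q=D^{(1)}_Q/\Phi_Q$, and $V_Q=D_Q^{(2)}/\Phi_Q-E_QE_Q'$. Let $\beta_Q$ be the zero of the score
\[
U_Q(\beta)=Q\big[\Delta\{Z-E_Q(\beta,T)\}\big],
\]
which is the gradient of a concave function. When the argument $\beta$ is omitted, it equals $\beta_Q$. Define
\[
I_Q=Q[\Delta V_Q(T)],\qquad
\Lambda_Q(x)=Q\left[\frac{\Delta\ind{T\le x}}{\Phi_Q(T)}\right],\qquad
A_Q(x)=\int_{[0,x]}E_Q\dd\Lambda_Q .
\]
Then $(\beta_P,\Lambda_P)=(\beta_0,\Lambda_0)$ and $(\beta_{P_n},\Lambda_{P_n})=(\hat\beta,\Lambda_n)$. The last pair is set to zero if it is not well defined. For $y=(t,\delta,z)$, the influence functions are given by
\begin{align*}
\varphi_Q(y)&=I_Q^{-1}\Big\{\delta(z-E_Q(t))-\e^{\beta_Q'z}\int_{[0,t]}(z-E_Q)\dd\Lambda_Q\Big\},\\
\xi_Q(y;x)&=\frac{\delta\ind{t\le x}}{\Phi_Q(t)}-\e^{\beta_Q'z}\int_{[0,x\wedge t]}\frac{\mathrm{d}\Lambda_Q}{\Phi_Q},\\
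\psi_Q(y;x)&=\xi_Q(y;x)-A_Q(x)'\varphi_Q(y).
\end{align*}
Each of them has mean zero under $Q$.

Fix $K>1$, and let $\cP$ be the class of laws $P$ in the model that satisfy the following conditions.
\begin{description}
\item (A1) $|Z|\le K$, $|\beta_0|\le K$, and the eigenvalues of $I_P$ are at least $1/K$.
\item (A2) $P(T=1)\ge1/K$, and $P(T\in J)\le K|J|$ for every interval $J\subset[0,1)$.
\end{description}
Here $|\cdot|$ is the Euclidean norm of a vector or the length of an interval. These conditions are stronger than those of Lopuha\"a and Nane (2013), who allow unbounded covariates. For $P\in\cP$, we have
\begin{equation}\label{eq:linear}
|\hat\beta-\beta_0-P_n\varphi_P|+\sup_{0\le x\le1}|\Lambda_n(x)-\Lambda_0(x)-P_n\psi_P(\cdot\,;x)|=o_p(n^{-1/2}),
\end{equation}
and $\sqrt n(\Lambda_n-\Lambda_0)$ converges weakly to a continuous centered Gaussian process $\mathbb G$ (Andersen and Gill, 1982).

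For time points $0\le x_1<\cdots<x_k\le1$, put $d=p+k\ge1$ and
\[
\theta_Q=\big(\beta_Q,\Lambda_Q(x_1),\ldots,\Lambda_Q(x_k)\big),\qquad
\Psi_Q=\big(\varphi_Q,\psi_Q(\cdot\,;x_1),\ldots,\psi_Q(\cdot\,;x_k)\big),
\]
viewed as columns in $\R^d$. The efficient covariance matrix is $\Sigma_P=P[\Psi_P\Psi_P']$.

A randomized estimator is a function of the data and of auxiliary random variables that are independent of the data and have a known law. Our estimators may use $K$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $p$ and may change between occurrences. All measures on the sample space are concentrated on $\{T\le1,|Z|\le K\}$. We write $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix.
\vskip 3mm

\noindent 3. GAUSSIAN REPRESENTATION

We need four lemmas. The first describes what can be learned from a pilot sample. Let $\mathcal F$ consist of the functions $\Delta$, $\Delta Z_i$, $\e^{\beta'Z}$, $Z_i\e^{\beta'Z}$, and $Z_iZ_j\e^{\beta'Z}$, where $Z_i,Z_j$ are coordinates of $Z$ and $|\beta|\le K+1$. We call $Q$ \emph{$\eta$-close} to $P$ if, for all $f\in\mathcal F$ and all intervals $J\subset[0,1)$,
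\begin{equation}\label{eq:close}
\big|(Q-P)[f\ind{T\in J}]\big|\le\eta(|J|\vee\eta)^{1/2},\qquad
\big|(Q-P)[f\ind{T=1}]\big|\le\eta .
\end{equation}
A function on $[0,1]$ is called \emph{regular} if its supremum norm and total variation are at most $C$. Such a function $a$ is a mixture of indicators of intervals, with signed weights of total mass at most $C$. Hence \eqref{eq:close} remains valid, up to a factor $C$, when $f$ is replaced by $a(T)f$.

\begin{lemma}\label{lem:pilot}
Let $P\in\cP$ and $0<\eta\le c$.
\begin{enumerate}
\item[(i)] The empirical measure of $N$ observations is $\eta$-close to $P$, except with probability at most $C\eta^{-C}\exp(-cN\eta^2)$.
\item[(ii)] If $Q$ is $\eta$-close to $P$, then $\beta_Q$ exists and is unique, $\|I_Q^{-1}\|\le C$, and the functions $1/\Phi_Q$, $E_Q$, $V_Q$, and $x\mapsto\psi_Q(y;x)$ are regular. Uniformly in $y$, $x$, and intervals $J\subset[0,1)$,
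\begin{gather}
|\beta_Q-\beta_0|+|\varphi_Q(y)-\varphi_P(y)|+|\psi_Q(y;x)-\psi_P(y;x)|\le C\eta,\label{eq:psi}\\
\Big|\int_J\mathrm{d}(\Lambda_Q-\Lambda_0)\Big|\le C\eta(|J|\vee\eta)^{1/2}.\label{eq:osc}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $f$ and $J$, the variable $f\ind{T\in J}$ is bounded and has variance at most $C|J|$. By Bernstein's inequality, \eqref{eq:close} holds with any fixed small factor on the right hand side, except with probability $4\exp(-cN\eta^2)$. Apply this with $\beta$ and the end points of $J$ in grids of mesh $c\eta^2$. Rounding $\beta$ changes the left hand side by at most a small multiple of $\eta^2$. Rounding an end point changes it by at most a constant times the true and empirical masses of one grid cell. These are at most a small multiple of $\eta^{3/2}$, by (A2) and the bound just obtained with $f=1$. This proves (i).

For (ii), let $|\beta|\le K+1$. We have $\Phi_P(\beta,\cdot)\ge c$, and each $D_Q^{(j)}(\beta,\cdot)$ is regular and within $2\eta$ of $D_P^{(j)}(\beta,\cdot)$ in every entry. Therefore $1/\Phi_Q$, $E_Q$, and $V_Q$, evaluated at $\beta$, are regular and within $C\eta$ of their counterparts under $P$. Whenever $a_Q$ and $a_P$ are regular and within $C\eta$ of each other,
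\begin{equation}\label{eq:parts}
\big|Q[\Delta a_Q(T)\ind{T\in J}]-P[\Delta a_P(T)\ind{T\in J}]\big|
\le C\eta(|J|\vee\eta)^{1/2}+C\eta|J|,
\end{equation}
and the bound is $C\eta$ for $J=\{1\}$. It follows that $U_Q-U_P$ and its derivative are bounded by $C\eta$. Since $U_P(\beta_0)=0$, and the derivative of $U_P$ is Lipschitz and equals $-I_P$ at $\beta_0$, concavity gives a unique zero $\beta_Q$, with $|\beta_Q-\beta_0|\le C\eta$ and $\|I_Q-I_P\|\le C\eta$. All the functions above are Lipschitz in $\beta$, so the remaining claims follow by applying \eqref{eq:parts} to the integrals that define $\Lambda_Q$, $A_Q$, $\varphi_Q$, and $\xi_Q$.
\end{proof}

The second lemma turns a bounded sum into a Gaussian vector with the same unknown mean. Only approximate second moments have to be known.

\begin{lemma}\label{lem:gauss}
There are absolute constants $c$ and $C$ with the following property. Let $\nu\ge2$, $0<\eps\le1$, and $\nu\eps^3\ge Cd\log\nu$, and let $V$ be a nonnegative definite $d\times d$ matrix. Let $W_1,W_2,\ldots$ be independent copies of $W\in\R^d$, with $|W|\le1$ and $\|\E WW'-V\|\le\eps$. Let $N$ be an independent Poisson variable with mean $\nu$, and put $S=\sum_{j\le N}W_j$. Then there is a randomized function $G$ of $(W_1,\ldots,W_N)$, depending only on $\nu$, $\eps$, and $V$, whose law is within $\exp(-c\nu\eps^3)$ in total variation of
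\[
N\big(\nu\,\E W,\ \nu(V+4\eps\Id)\big).
\]
Moreover, $\E\exp\{v'(G-S)\}\le2\exp(28\nu\eps|v|^2)$ for all $v\in\R^d$.
\end{lemma}

\begin{proof}
Put $\Omega=\nu(V+4\eps\Id)$ and let $\phi_\Omega$ be the $N(0,\Omega)$ density. Consider the real function
\[
\varrho=\prod_{j\le N}(1-W_j'\nabla)\,\phi_\Omega .
\]
For $z\in\mathbb C^d$, its transform is
\[
\hat\varrho(z)=\int\e^{z'w}\varrho(w)\dd w=\e^{z'\Omega z/2}\prod_{j\le N}(1+z'W_j).
\]
In particular $\int\varrho=1$. Since $N$ is Poisson, for $u\in\R^d$,
\[
\E\hat\varrho(iu)=\e^{i\nu u'\E W-u'\Omega u/2},\qquad
\E|\hat\varrho(iu)|^2=\e^{\nu\E(u'W)^2-u'\Omega u}\le\e^{-3\nu\eps|u|^2}.
\]
Fourier inversion and Plancherel's identity give
\begin{equation}\label{eq:unbiased}
\E\varrho(w)=\phi_\Omega(w-\nu\,\E W),\qquad \E\int\varrho^2\le1 .
\end{equation}
It remains to show that $\varrho$ is very nearly a probability density.

Let $\mathcal G$ be the event that $N\le2\nu$ and $\|\sum_{j\le N}W_jW_j'-\nu V\|\le2\nu\eps$. Bernstein's inequality on a $1/4$-net of the unit sphere gives $\PP(\mathcal G^c)\le3\cdot9^d\exp(-c\nu\eps^2)$. Work on $\mathcal G$. For real $v$ with $|v|\le\eps/8$, put $H(v)=\log\hat\varrho(v)$ and $W_j^v=W_j/(1+v'W_j)$. Then $H(0)=0$, $\nabla H(0)=S$, and the Hessian of $H$ is $\Gamma_v=\Omega-\sum_jW_j^v(W_j^v)'$. Because $|(1+s)^{-2}-1|\le3|s|$ for $|s|\le1/8$,
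\begin{equation}\label{eq:hess}
\nu\eps\,\Id\le\Gamma_v\le7\nu\eps\,\Id .
\end{equation}
For real $s$, let $r(s)=\log(1+is)-is-s^2/2$. Its real part is nonpositive, and $r'(s)=-is^2/(1+is)$, so that $|r(s)|\le|s|^3/3$. Inversion along $v+i\R^d$ yields
\begin{equation}\label{eq:saddle}
\varrho(w)=\frac{\e^{H(v)-v'w}}{(2\pi)^d}\int\exp\Big\{iu'(\nabla H(v)-w)-\tfrac12u'\Gamma_vu+\sum_{j\le N}r(u'W_j^v)\Big\}\dd u .
\end{equation}

Let $B$ be the open ball with center $S$ and radius $\nu\eps^2/16$, and let $w\in B$. By \eqref{eq:hess}, the function $H(v)-v'w$ is positive on $|v|=\eps/8$, while it vanishes at $0$. Hence $w=\nabla H(v)$ for some $|v|<\eps/8$. For this $v$, the integral in \eqref{eq:saddle} is a positive multiple of the mean of $\exp\{\sum_jr(u'W_j^v)\}$ under $u\sim N(0,\Gamma_v^{-1})$. Since $|\e^z-1|\le|z|$ for $\operatorname{Re}z\le0$, this mean differs from $1$ by at most
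\[
\frac13\sum_{j\le N}\E_u|u'W_j^v|^3\le2(\nu\eps^3)^{-1/2}<1 .
\]
Thus $\varrho>0$ on $B$.

For $w\notin B$, put $\eps_1=\eps/112$ and take $v=\eps_1(w-S)/|w-S|$. Then \eqref{eq:hess} and \eqref{eq:saddle} give $|\varrho(w)|\le\exp(-\eps_1|w-S|/2)$. Consequently,
\begin{equation}\label{eq:tail}
\int_{B^c}|\varrho(w)|\,\e^{\eps_1|w-S|/4}\dd w\le(C\sqrt d/\eps)^d\,\e^{-c\nu\eps^3}\le\e^{-c\nu\eps^3/2},
\end{equation}
where the last step uses the lower bound on $\nu\eps^3$.

On $\mathcal G$, draw $G$ from the density proportional to $\varrho\mathbf 1_B$. Otherwise put $G=S$. By \eqref{eq:tail}, this density is within $C\e^{-c\nu\eps^3}$ of $\varrho$ in $L_1$. Let $B_0$ be the ball with center $\nu\,\E W$ and radius $\nu$. By \eqref{eq:unbiased} and the Cauchy--Schwarz inequality,
\[
\E\Big[\mathbf 1_{\mathcal G^c}\int_{B_0}|\varrho|\Big]\le(2\nu)^{d/2}\,\PP(\mathcal G^c)^{1/2}\le\e^{-c\nu\eps^2}.
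\]
Together with the first identity in \eqref{eq:unbiased}, this shows that the law of $G$ and the Gaussian law differ on $B_0$ by at most $C\e^{-c\nu\eps^3}$ in total variation. Both are probability measures, and the Gaussian mass of $B_0^c$ is at most $\e^{-c\nu}$. The first claim follows after decreasing $c$.

For $|v|\le\eps_1/4$, the last claim follows from $H(v)-v'S\le7\nu\eps|v|^2/2$ and \eqref{eq:tail}. For larger $|v|$, it follows from $|G-S|\le\nu\eps^2/16$.
\end{proof}

To deal with nonlinear functionals, we need bounded unbiased estimators, and we allow them to be sequential. A \emph{stream} is a Poisson process of unit rate on $[0,\infty)$ whose points carry independent marks with law $P$. Fix $\cN\subset\cP$ and a real function $g(P,x)$ on $\cN\times[0,1]$. A \emph{sampler of size $a$} for $g$ is a measurable randomized rule that receives $x$, reads the stream up to a stopping time $\tau$, and returns a number in $[-a,a]$ with expectation $g(P,x)$, for every $P\in\cN$. We call $\tau$ its cost, and define
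\[
\|g\|_m=\inf\Big\{a\sup_{P\in\cN,\,x\in[0,1]}\E\,\e^{\tau/m}\Big\},
\]
where the infimum is over all samplers for $g$. For an interval $J\subset[0,1)$, define $\|g\|_{m,J}$ in the same way, using samplers that see only the points with $T\in J$. An object is called \emph{known} if it does not depend on $P\in\cN$.

We use Theorem 1 of Nacu and Peres (2005) in the following form. There is a rule that turns independent coins with success probability $q\in[0,7/16]$ into one coin with success probability $2q$, and the number of coins used has a geometric tail, uniformly in $q$.

\begin{lemma}\label{lem:algebra}
The following statements hold. Parts (i), (iii), and (v) also hold for $\|\cdot\|_{m,J}$, using only points with $T\in J$.
\begin{enumerate}
\item[(i)] The norm $\|\cdot\|_m$ is nonincreasing in $m$, dominates the supremum norm, and equals it for known functions. The functions of finite norm form a Banach algebra under pointwise operations.
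\item[(ii)] Let $f(x,y)$ be known, with $|f|\le1$. If $m\ge2$, then $\|P[f(x,Y)g(P,T)]\|_m\le2\|g\|_m$. For a known finite measure $Q$, the norm of $Q[f(x,Y)g(P,T)]$ is at most the mass of $Q$ times the norm of $g$, for either type of norm.
\item[(iii)] If $\|g\|_m\le1$ and $\sup|g|\le\eta\le1$, then $\|g\|_{Cm/\eta^2}\le C\eta$, with $C$ absolute.
\item[(iv)] With $f$ as in (ii) and $m\ge C/|J|$,
\[
\big\|P[f(x,Y)g(P,T)\ind{T\in J}]\big\|_{m,J}\le C|J|\,\|g\|_{m,J}.
\]
\item[(v)] Suppose that $g$ does not depend on $x$, that $\|g\|_m\le a$, and that $\ell\ge1$. A stretch of the stream of length $Cm\ell$ suffices to generate a variable whose law is within $\e^{-\ell}$ in total variation of $N(g(P),a^2/\ell)$, for every $P\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Samplers that are run one after another are independent, by the strong Markov property. Multiplying their outputs gives $\|g_1g_2\|_m\le\|g_1\|_m\|g_2\|_m$. For a finite or countable sum with samplers of sizes $a_j$, put $a=\sum a_j$, choose $j$ with probability $a_j/a$, and multiply the output of that sampler by $a/a_j$. This gives $\|\sum g_j\|_m\le\sum\|g_j\|_m$, which also implies completeness. The rest of (i) is immediate.

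For (ii), take $Y$ from the first point of the stream, or simulate it from the normalized measure $Q$, and then run the sampler for $g$ with input $T$. The waiting time $\tau$ for one point satisfies $\E\e^{\tau/m}\le2$.

For (iii), we may assume $\eta\le1/8$. Choose a sampler of size $a$ with $a\sup\E\e^{\tau/m}\le2$. With probability $a/2$, run it and return a random sign whose conditional mean is the output divided by $a$. Otherwise return a fair sign. The result is a sign with mean $g/2$, whose cost satisfies $\E\e^{\tau/m}\le2$.

Let $r=\lfloor1/(8\eta)\rfloor$ and add independent signs of this kind until the sum reaches $\pm r$. The number of steps has an exponential tail on the scale $r^2$. By the gambler's ruin formula, the sign of the final sum has mean
\[
h=\tanh\{r\operatorname{artanh}(g/2)\},\qquad |h|\le1/8 .
\]
Next, the mean of a sign can be doubled if its absolute value is at most $1/4$. Indeed, its success probability $q$ lies in $[3/8,5/8]$, and mixing, doubling, and complementing produce in turn
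\[
q\ \mapsto\ \tfrac12(q+\tfrac14)\ \mapsto\ q+\tfrac14\ \mapsto\ \tfrac34-q\ \mapsto\ \tfrac32-2q\ \mapsto\ 2q-\tfrac12 .
\]
Both doublings take place in $[0,7/16]$. Doing this twice gives a sign with mean $4h$. To bound its cost, note that for independent costs with $\E\e^{\tau_i/m}\le2$, any random index $N$, and any integer $j\ge1$,
\begin{equation}\label{eq:cost}
\PP\Big(\sum_{i\le N}\tau_i>2mj\Big)\le\PP(N>j)+\e^{-j}.
\end{equation}
Applying \eqref{eq:cost} to each of the finitely many nested stages shows that the total cost has an exponential tail on the scale $mr^2$. Hence $\|4h\|_{Cmr^2}\le3/2$ for a large absolute constant $C$.

Finally, $rg=F(h)$, where $F(z)=2r\tanh(r^{-1}\operatorname{artanh}z)$ is analytic and bounded by $2$ on $|z|\le1/2$. Its $j$th Taylor coefficient is at most $2^{j+1}$ in absolute value. By (i),
\[
\|rg\|_{Cmr^2}\le\sum_{j\ge0}2^{j+1}4^{-j}(3/2)^j=8,
\]
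which proves (iii).

For (iv), write $p_J=P(T\in J)$ and add artificial points at the known rate $\lambda=C_0K|J|$. Wait for the first point that is artificial or has $T\in J$. Return zero in the first case, and proceed as in (ii) in the second. For $m\ge2/\lambda$, this shows that the function in (iv), divided by $\lambda+p_J$, has norm at most $2\|g\|_{m,J}$. In particular, $\pi=p_J/(\lambda+p_J)$ has norm at most $2$, while $\pi\le1/C_0$ by (A2). If $C_0$ is large, (iii) gives $\|\pi\|_{C/|J|,J}\le1/2$. Then $\lambda+p_J=\lambda\sum_{j\ge0}\pi^j$ has norm at most $2\lambda$, and (iv) follows by multiplication.

For (v), generate signs with mean $g/(2a)$ as in (iii). Apply Lemma~\ref{lem:gauss} with $d=1$, $V=1$, $\eps=1$, and $\nu=C\ell$, and multiply its output by $2a/\nu$. The resulting Gaussian law has mean $g(P)$ and variance $20a^2/\nu$. Independent normal noise raises the variance to $a^2/\ell$. By \eqref{eq:cost}, the cost exceeds $Cm\nu$ with probability at most $2\e^{-c\nu}$, in which case we stop and return zero.
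\end{proof}

We now apply this calculus to the remainder in the linear representation.

\begin{lemma}\label{lem:remainder}
Let $0<\eps\le c$ and $\ell\ge1$. Let $Q$ be a known probability measure such that $\cN=\{P\in\cP: Q\text{ is $\eps$-close to }P\}$ is not empty. Let $R(P)$ be any coordinate of
\[
\theta_P-\theta_Q-P\Psi_Q .
\]
A stretch of the stream of length $C\ell/\eps^2$ suffices to generate a variable whose law is within $C\eps^{-1}\e^{-\ell}$ in total variation of $N(R(P),s^2)$, for every $P\in\cN$. The variance $s^2=C\eps^4/\ell$ is known.
\end{lemma}

\begin{proof}
Take $m=C/\eps^2$ with $C$ large, and write $g=O_*(a)$ if every entry of $g$ has norm $\|\cdot\|_m$ at most $Ca$. Put $\mu=P-Q$ and
\[
\mu_j(x)=\mu\big[\ind{T\ge x}Z^{\otimes j}\e^{\beta_Q'Z}\big],\qquad j=0,1,2 .
\]
By \eqref{eq:close} and Lemma~\ref{lem:algebra}(ii) and (iii), for known regular $a$ and $f\in\mathcal F$,
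\begin{equation}\label{eq:first}
\mu_j=O_*(\eps),\qquad \mu[a(T)f]=O_*(\eps).
\end{equation}

\emph{The regression parameter.} Let $b=b(P)$ be a vector of $p$ elements of the algebra that do not depend on $x$. Expanding the exponential shows that $D_P^{(j)}(\beta_Q+b,x)$ is a power series in $b$. By Lemma~\ref{lem:algebra}(ii), its coefficients of degree $i$ have total norm at most $C^{i+1}/i!$. Hence, for $\|b\|_m\le c$,
\[
D_P^{(j)}(\beta_Q+b,\cdot)=D_Q^{(j)}+O_*(\eps+\|b\|_m).
\]
The reciprocal of $\Phi_P(\beta_Q+b,\cdot)$ is then given by a convergent geometric series. It follows that $b\mapsto U_P(\beta_Q+b)$ is analytic as a map on this ball of the algebra. Using $U_Q(\beta_Q)=0$, \eqref{eq:first}, and Lemma~\ref{lem:algebra}(ii), we find that its value at zero is
\[
\mu[\Delta\{Z-E_Q(T)\}]-P[\Delta\{E_P(\beta_Q,T)-E_Q(T)\}]=O_*(\eps),
\]
and that its derivative is
\[
-P[\Delta V_P(\beta_Q+b,T)]=-I_Q+O_*(\eps+\|b\|_m).
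\]
Therefore $b\mapsto b+I_Q^{-1}U_P(\beta_Q+b)$ is a contraction of a ball of radius $C\eps$ into itself. For each $P\in\cN$, its fixed point gives a zero of $U_P$, and that zero is unique. We conclude that
\[
b:=\beta_P-\beta_Q=O_*(\eps).
\]

\emph{The expansion.} The same series now yield
\begin{align*}
\frac1{\Phi_P}&=\frac1{\Phi_Q}-\frac{\mu_0}{\Phi_Q^2}-\frac{E_Q'b}{\Phi_Q}+O_*(\eps^2),\\
E_P&=E_Q+\frac{\mu_1-E_Q\mu_0}{\Phi_Q}+V_Qb+O_*(\eps^2).
\end{align*}
Insert these into $U_P(\beta_P)=0$ and into the definition of $\Lambda_P$. The error terms keep their order when integrated against $P$, by Lemma~\ref{lem:algebra}(ii). In the other terms write $P=Q+\mu$. By \eqref{eq:first}, the products $\mu[\Delta a(T)]b$ are $O_*(\eps^2)$. Fubini's theorem then gives
\begin{align*}
b&=\mu\varphi_Q-I_Q^{-1}\mu\left[\Delta\frac{\mu_1-E_Q\mu_0}{\Phi_Q}(T)\right]+O_*(\eps^2),\\
\Lambda_P(x)-\Lambda_Q(x)&=\mu\xi_Q(\cdot\,;x)-A_Q(x)'b-\mu\left[\Delta\ind{T\le x}\frac{\mu_0}{\Phi_Q^2}(T)\right]+O_*(\eps^2).
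\end{align*}
Since $\mu\Psi_Q=P\Psi_Q$, the remainder $R$ is the sum of a term $O_*(\eps^2)$ and at most $C$ terms of the form
\[
B=\iint\ind{t_1\le t_2}f_1(y_1)f_2(y_2)\dd\mu(y_1)\dd\mu(y_2),
\]
where $f_1=\Delta a(T)$, with $a$ known and regular, and $f_2\in\mathcal F$. The term $O_*(\eps^2)$ is handled by Lemma~\ref{lem:algebra}(v). As we may use a separate stretch for each term, it remains to prove the assertion for $B$. This is the counterpart of the term treated in Lemma 2 of Lopuha\"a and Nane (2013).

\emph{The bilinear term.} Choose $l_*$ with $\eps\le2^{-l_*}<2\eps$. Let $\mathcal D_l$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-l}$, and let $J^-$ and $J^+$ be the left and right halves of $J$. Then
\[
B=\mu[f_1]\,\mu[f_2\ind{T=1}]+\sum_{l=0}^{l_*}\sum_{J\in\mathcal D_l}B_J .
\]
Here $B_J=\mu[f_1\ind{T\in J^-}]\,\mu[f_2\ind{T\in J^+}]$ if $l<l_*$, and $B_J$ is the integral defining $B$, restricted to $t_1,t_2\in J$, if $l=l_*$. The first product is $O_*(\eps^2)$ by \eqref{eq:first}, and is handled as before. Note that $Q(T\in J)\le C|J|$ for all these intervals, by \eqref{eq:close}.

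Let $l<l_*$ and $h=2^{-l}$. By Lemma~\ref{lem:algebra}(ii) and (iv), each factor of $B_J$, divided by $Ch$, has norm $\|\cdot\|_{C/h,J}$ at most $1$. By \eqref{eq:close}, its absolute value is at most $\eps h^{-1/2}$. Apply Lemma~\ref{lem:algebra}(iii) with the larger value $\eta=\eps h^{-5/8}\le1$, and multiply the two factors. We obtain
\[
\|B_J\|_{m_l,J}\le C\eps^2h^{3/4},\qquad m_l=C\eps^{-2}h^{1/4}.
\]
Lemma~\ref{lem:algebra}(v) produces, up to an error $\e^{-\ell}$, a normal variable with mean $B_J$ and variance $C\eps^4h^{3/2}/\ell$. The points of the stream with $T$ in disjoint intervals form independent Poisson processes. Hence a single stretch, of length $C\ell\eps^{-2}h^{1/4}$, serves all $J\in\mathcal D_l$, and the outputs are independent. Their variances add up to $C\eps^4h^{1/2}/\ell$. We use a new stretch for each level. Summing over $l$, the total length is at most $C\ell/\eps^2$ and the total variance is at most $C\eps^4/\ell$.

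For $J\in\mathcal D_{l_*}$, two applications of Lemma~\ref{lem:algebra}(ii) and (iv) give $\|B_J\|_{C/\eps,J}\le C\eps^2$. Use part (v) with $\ell/\eps$ in place of $\ell$. One stretch of length $C\ell/\eps^2$ serves all these intervals. There are at most $1/\eps$ of them, and each contributes variance $C\eps^5/\ell$.

Altogether, part (v) has been used at most $C/\eps$ times, always with a known variance. Add all outputs, together with independent normal noise that brings the total variance to $s^2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
There are constants $c$ and $C$, depending only on $K$ and $p$, with the following property. Let $x_1,\ldots,x_k$ be given, let $d=p+k$, and let
\[
d\log n\le L\le cn/d^3,\qquad \eps=(L/n)^{1/3}.
\]
There is a randomized estimator $(\tilde\theta,\tilde\Sigma)$, with $\tilde\Sigma$ positive definite, such that the following holds for every $P\in\cP$. On an extension of the probability space, there is a standard normal vector $\zeta$, independent of $\tilde\Sigma$, for which
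\begin{equation}\label{eq:main}
\PP\Big(\tilde\theta=\theta_P+n^{-1/2}\tilde\Sigma^{1/2}\zeta\ \text{ and }\ |\tilde\Sigma-\Sigma_P|_\infty\le Cd\eps\Big)\ge1-\e^{-L}.
\end{equation}
Moreover, for $1\le u\le L$,
\begin{equation}\label{eq:equiv}
\PP\Big(\sqrt n\,|\tilde\theta-\theta_P-P_n\Psi_P|_\infty>C\sqrt{d\eps(u+\log d)}\Big)\le C\e^{-u}.
\end{equation}
\end{theorem}

\begin{proof}
Note that $L=n\eps^3$. By taking $c$ small, we may assume that $d\eps$ is small and $n$ is large.

Let $n_0=\lceil C_1\eps n\rceil$, let $Q$ be the empirical measure of the first $n_0$ observations, and let $\cN$ be as in Lemma~\ref{lem:remainder}. If $\cN$ is empty, return $(0,\Id)$. Otherwise, let $M$ be the $d\times d$ matrix that keeps the first $p$ coordinates of a vector and replaces the other $k$ by their partial sums. Its rows have squared norm at most $d$. Since $x\mapsto\psi_Q(y;x)$ is regular, the vector
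\[
W=C_2^{-1}M^{-1}\Psi_Q(Y)
\]
satisfies $|W|\le1$ for a suitable $C_2$. Let $V$ be the average of $WW'$ over the next $n_0$ observations. If $C_1$ is large, Lemma~\ref{lem:pilot}(i) and Hoeffding's inequality on a net of the unit sphere show that
\begin{equation}\label{eq:good}
P\in\cN\quad\text{and}\quad\|V-P[WW']\|\le\eps,
\end{equation}
except with probability $\e^{-2L}$. We condition on the two pilot samples and assume \eqref{eq:good}.

Attach the remaining observations, in their given order, to the points of an auxiliary Poisson process of unit rate. For the analysis, extend them to an infinite sequence, so that they form a stream. Put $\nu=n(1-C_3d\eps)\ge n/2$. Apply Lemma~\ref{lem:gauss} to the vectors $W$ in the initial stretch of length $\nu$, with $C_4\eps$ in place of $\eps$. If $C_4$ is large, its conditions hold and the error in the law of its output $G$ is at most $\e^{-2L}$.

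Next apply Lemma~\ref{lem:remainder}, with $\ell=4L$, to each of the $d$ coordinates of $R=\theta_P-\theta_Q-P\Psi_Q$. This takes $d$ further stretches, each of length $CL/\eps^2=C\eps n$. It gives a vector $\tilde R$, independent of $G$, whose law is within $Cd\eps^{-1}\e^{-4L}\le\e^{-2L}$ of $N(R,s^2\Id)$, where $s^2=C\eps/n$. Define
\[
\tilde\theta=\theta_Q+\frac{C_2}{\nu}MG+\tilde R,\qquad
\tilde\Sigma=\frac{n}{\nu}\,C_2^2\,M(V+4C_4\eps\Id)M'+ns^2\Id .
\]
If $C_3$ is large, the total length of the stretches is at most $n-2n_0-\eps n$. They contain more than $n-2n_0$ points with probability at most $\exp(-cn\eps^2)\le\e^{-2L}$. On that event we set $\tilde\theta=0$, so that no more than $n$ observations are used.

The matrix $\tilde\Sigma$ depends only on the pilot samples. Given these samples and \eqref{eq:good}, the law of $\tilde\theta$ is within $3\e^{-2L}$ of the normal law with covariance $\tilde\Sigma/n$ and mean
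\[
\theta_Q+P\Psi_Q+R=\theta_P .
\]
A conditional maximal coupling provides $\zeta$. When \eqref{eq:good} fails, take $\zeta$ independent of everything else. Then $\zeta$ is standard normal given the pilot samples, and hence independent of $\tilde\Sigma$. Furthermore, $C_2^2MP[WW']M'=P[\Psi_Q\Psi_Q']$, and the entries of this matrix are within $C\eps$ of those of $\Sigma_P$, by \eqref{eq:psi}. With \eqref{eq:good}, the bound on the rows of $M$, and $n/\nu\le1+Cd\eps$, this gives $|\tilde\Sigma-\Sigma_P|_\infty\le Cd\eps$. Since $4\e^{-2L}\le\e^{-L}$, we have proved \eqref{eq:main}.

For \eqref{eq:equiv}, let $\mathcal I$ be the set of indices in the initial stretch, $N$ its cardinality, and $S=\sum_{i\in\mathcal I}W_i$. Outside the exceptional events above,
\begin{align*}
\tilde\theta-\theta_P-P_n\Psi_P
={}&\frac{C_2}\nu M(G-S)+(\tilde R-R)+\Big(\frac N\nu-1\Big)P\Psi_Q\\
&+\frac1\nu\sum_{i\in\mathcal I}\{\Psi_Q(Y_i)-\Psi_P(Y_i)-P\Psi_Q\}
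+\sum_{i=1}^n\Big(\frac{\ind{i\in\mathcal I}}\nu-\frac1n\Big)\Psi_P(Y_i).
\end{align*}
Each coordinate of the first term has sub-Gaussian tails with variance factor $Cd\eps/n$, by Lemma~\ref{lem:gauss}. Up to an event of probability $\e^{-2L}$, the second term is Gaussian with variances $C\eps/n$. Except with probability $2\e^{-u}$, we have $|N-\nu|\le C\sqrt{nu}\le C\eps n$. Since $|P\Psi_Q|_\infty\le C\eps$, the third term is then at most $C\eps\sqrt{u/n}$. Given the pilot samples and $N$, the fourth term is $\nu^{-1}$ times a sum of independent centered vectors with entries bounded by $C\eps$. In the last term, the weights are independent of the observations and their squares add up to at most $Cd\eps/n$. Hoeffding's inequality and a union bound over the coordinates complete the proof.
\end{proof}

For fixed time points and any $L=o(n)$ with $L\ge d\log n$, relations \eqref{eq:linear} and \eqref{eq:equiv} show that $\tilde\theta$ differs from the Cox and Breslow estimators by $o_p(n^{-1/2})$. Any test or confidence region that is exact for a normal mean with known covariance can be applied to $(\tilde\theta,\tilde\Sigma)$, and its level is then correct up to $\e^{-L}$, uniformly over $\cP$. For instance, the normal tail approximation for a studentized coordinate has a relative error that tends to zero on the whole range $[0,\sqrt L]$.
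\vskip 3mm

\noindent 4. OPTIMALITY OF THE CUBE ROOT

In the construction, a pilot sample of size $\eps n$ determines the covariance up to $\eps$, except with probability about $\exp(-n\eps^3)$. One might hope that a method without sample splitting would do better. We show that this is not so.

Let $\vartheta_P$ be one coordinate of $\theta_P$, and let $\sigma_P^2$ be the corresponding diagonal entry of $\Sigma_P$. Its influence function has the form
\[
\delta h(t,z)-\e^{\beta_0'z}\int_0^th(s,z)\dd\Lambda_0(s),\qquad h(s,z)=g(s)+v'z,
\]
with $g$ bounded. For $\beta_0$, the function $h$ is a coordinate of $I_P^{-1}(z-E_P(s))$. For $\Lambda_0(x)$, it is $\ind{s\le x}/\Phi_P(s)-A_P(x)'I_P^{-1}(z-E_P(s))$. The least favorable submodel $P_u$ has baseline hazard $\lambda_0\e^{ug}$ and regression parameter $\beta_0+uv$, with the joint law of the covariate and censoring time unchanged. Put
\[
\kappa=\frac{\mathrm d}{\mathrm du}\sigma_{P_u}^2\Big|_{u=0}.
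\]

\begin{theorem}\label{th:lower}
Suppose that $P$ satisfies (A1) and (A2) with a constant smaller than $K$, that $\sigma_P^2>0$, and that $\kappa\ne0$. There is a constant $c_P>0$, depending on $P$, $K$, and the coordinate, such that the following holds for $8\log n\le L\le c_Pn$. Let $(\tilde\vartheta,\tilde\sigma)$ be any randomized estimator, with $\tilde\sigma>0$. Assume that under every $P'\in\cP$,
\[
\PP\big(\tilde\vartheta=\vartheta_{P'}+n^{-1/2}\tilde\sigma\zeta\big)\ge1-\e^{-L},
\]
for some standard normal variable $\zeta$ that is independent of $\tilde\sigma$. Then, under $P$,
\[
\PP\Big(\tilde\sigma^2\le\sigma_P^2+\frac{|\kappa|^{2/3}}{200}\Big(\frac Ln\Big)^{1/3}\Big)\le2\e^{-L/480}.
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $P$. We have $P_u\in\cP$ for small $|u|$. Up to a term free of $u$, the log likelihood of one observation is
\[
\ell_u(y)=u\delta h(t,z)-\e^{\beta_0'z}\int_0^t\e^{uh(s,z)}\dd\Lambda_0(s).
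\]
Its derivatives in $u$, which we denote by dots, are bounded near zero. Let $\mathcal J(u)=-P_u\ddot\ell_u=P_u\dot\ell_u^2$ and $\vartheta(u)=\vartheta_{P_u}$. The derivative $\dot\vartheta(u)$ is the covariance under $P_u$ of $\dot\ell_u$ and the influence function at $P_u$. Hence $\dot\vartheta(u)^2/\mathcal J(u)\le\sigma_{P_u}^2$. At $u=0$ the score equals the influence function, so there is equality and $\mathcal J(0)=\sigma_P^2$. Both sides are smooth in $u$, and therefore
\begin{equation}\label{eq:info}
\dot\vartheta(u)^2/\mathcal J(u)=\sigma_P^2+\kappa u+O(u^2).
\end{equation}
Replacing $u$ by $-u$ if necessary, assume $\kappa>0$. Define $r$ by $n\kappa r^3=L/8$, and put
\[
w=\sigma_P^2+\kappa r/100,\qquad \mathcal A=\{\tilde\sigma^2\le w\},\qquad \pi(u)=\PP_u(\mathcal A),
\]
where $\PP_u$ refers to sampling from $P_u$. We have to bound $\pi(0)$. Choose a step $s$ in $[n^{-1/2}/2,n^{-1/2}]$ such that $r/(2s)$ is an integer, and let $|u|\le r$.

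Let $f_u$ be the joint density of the data and the auxiliary variables. By Taylor's formula and Hoeffding's inequality, outside an event of $\PP_u$-probability $\e^{-L}$,
\[
f_u\le\sqrt{f_{u-s}f_{u+s}}\,\exp\Big\{\tfrac12ns^2\big(\mathcal J(u)+C\sqrt{L/n}\big)\Big\}.
\]
The exponential factor is bounded, since $ns^2\le1$. By the Cauchy--Schwarz inequality, the Hellinger affinity $\int_{\mathcal A}\sqrt{f_{u-s}f_{u+s}}$ can only increase when we pass to the laws of $(\tilde\vartheta,\tilde\sigma)$. It changes by at most $2\sqrt2\,\e^{-L/2}$ when we replace these by the laws of $(\vartheta(u\pm s)+n^{-1/2}\tilde\sigma\zeta,\tilde\sigma)$. For the latter, we integrate out the normal variable given $\tilde\sigma$, and use $\tilde\sigma^2\le w$ on $\mathcal A$. This gives
\[
\int_{\mathcal A}\sqrt{f_{u-s}f_{u+s}}
\le\sqrt{\pi(u-s)\pi(u+s)}\,\exp\Big\{-\frac{n(\vartheta(u+s)-\vartheta(u-s))^2}{8w}\Big\}+2\sqrt2\,\e^{-L/2}.
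\]
Combining the last two displays, we get
\[
\pi(u)\le\sqrt{\pi(u-s)\pi(u+s)}\,\exp\Big\{-\tfrac12ns^2\Big(\frac{\dot\vartheta(u)^2}{w}-\mathcal J(u)-C\sqrt{L/n}\Big)\Big\}+C\e^{-L/2}.
\]
By \eqref{eq:info}, $\dot\vartheta(u)^2/w-\mathcal J(u)=\kappa u-\kappa r/100+O(r^2)$. Also $\sqrt{L/n}=O(r^{3/2})$. If $c_P$ is small, the expression in large parentheses is therefore at least $\kappa(u-r/50)$.

Now consider the cubic polynomial
\[
\chi(u)=n\kappa\Big(\frac{u^3}6-\frac{ru^2}{100}-\frac{r^2u}{12}\Big).
\]
It satisfies $\chi(u+s)+\chi(u-s)-2\chi(u)=ns^2\kappa(u-r/50)$, and $|\chi|\le L/8$ on $[-r,r]$. For $F=\pi\e^{-\chi}$, it follows that
\[
F(u)\le\tfrac12\{F(u-s)+F(u+s)\}+C\e^{-3L/8}.
\]
The grid of step $s$ from $-r/2$ to $r$ contains $0$ and has at most $\sqrt n$ steps. The discrete maximum principle gives
\[
\pi(0)=F(0)\le\max\{F(-r/2),F(r)\}+Cn\e^{-3L/8}.
\]
Both $\chi(-r/2)$ and $\chi(r)$ are at least $n\kappa r^3/60=L/480$. Since $\pi\le1$ and $n\le\e^{L/8}$, we obtain $\pi(0)\le\e^{-L/480}+C\e^{-L/4}$. A small $c_P$ forces $L$ to be large, and the theorem follows.
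\end{proof}

The condition $\kappa\neq0$ is easily met. Suppose that $\beta_0=0$, $\E Z=0$, and the censoring time is independent of $Z$, and take $\vartheta_P=\Lambda_0(x)>0$. This covers the case $p=0$ of the Nelson--Aalen estimator. Then $v=0$, $g(s)=\ind{s\le x}/\Phi_P(s)$, and $A_{P_u}=0$, so that
\[
\sigma^2_{P_u}=\int_0^x\frac{\e^{ug}\dd\Lambda_0}{\Phi_{P_u}} .
\]
As $\Phi_{P_u}$ is nonincreasing in $u$, we find $\kappa\ge\int_0^x\Phi_P^{-2}\dd\Lambda_0>0$. Thus, for fixed $d$, the order $(L/n)^{1/3}$ in Theorem~\ref{th:main} cannot be improved in general. Taking $L$ proportional to $n$ in Theorem~\ref{th:lower} shows that, when $\kappa\ne0$, an error of exponential order in $n$ rules out efficiency. We stress that Theorem~\ref{th:lower} concerns the representation \eqref{eq:intro}. It is not a lower bound for the coverage error of a single confidence procedure.
\vskip 3mm

\noindent 5. SIMULTANEOUS CONFIDENCE BANDS

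Fix $0<\alpha<1$, an interval $[t_1,t_2]\subset[0,1]$ of positive length, and a positive continuous function $\omega$ on $(0,\infty)$. Let $\sigma^2(x)$ be the variance of $\mathbb G(x)$. If $\Lambda_0(t_1)>0$, the usual bands have end points
\begin{equation}\label{eq:usual}
\Lambda_n(x)\pm n^{-1/2}q\,\omega(\sigma^2(x))+o_p(n^{-1/2}),
\end{equation}
uniformly on $[t_1,t_2]$, where $q$ is the $1-\alpha$ quantile of $\sup_{t_1\le x\le t_2}|\mathbb G(x)|/\omega(\sigma^2(x))$. The choices $\omega(s)=\sqrt s$ and $\omega(s)=1+s$ give bands of equal precision and Hall--Wellner type.

Let $0<a<\gamma<1/4$, and take $k=\lceil n^\gamma\rceil+1$ equally spaced points $t_1=x_1<\cdots<x_k=t_2$. For large $n$, Theorem~\ref{th:main} applies with $L=d\log n$. Let $\tilde\Lambda_j$ be the coordinate of $\tilde\theta$ that estimates $\Lambda_0(x_j)$, and let $\tilde\omega_j$ be the value of $\omega$ at the corresponding diagonal entry of $\tilde\Sigma$. Let $\tilde q$ be the $1-\alpha$ quantile of $\max_j|G_{p+j}|/\tilde\omega_j$ for $G\sim N(0,\tilde\Sigma)$. For $x\in[t_1,t_2]$, with $x_j$ a nearest grid point, define $\mathcal B_n(x)$ to be the closed interval with end points
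\[
\tilde\Lambda_j+\Lambda_n(x)-\Lambda_n(x_j)\ \pm\ n^{-1/2}\Big(\tilde q\,\tilde\omega_j+n^{(a-\gamma)/3}\ind{x\ne x_j}\Big).
\]

\begin{theorem}\label{th:band}
For all sufficiently large $n$,
\[
\sup_{P\in\cP}\Big|\PP\big(\Lambda_0(x)\in\mathcal B_n(x)\text{ for all }x\in[t_1,t_2]\big)-(1-\alpha)\Big|\le\exp(-n^a).
\]
For each $P\in\cP$ with $\Lambda_0(t_1)>0$, the end points of $\mathcal B_n$ are of the form \eqref{eq:usual}.
\end{theorem}

\begin{proof}
By \eqref{eq:main} and the independence of $\zeta$ and $\tilde\Sigma$, the probability of coverage at all grid points is within $\e^{-L}$ of $1-\alpha$. Put $\eta=n^{(a-1)/2}\log n$, which is smaller than $n^{-\gamma}$ for large $n$. By Lemma~\ref{lem:pilot}(i), $P_n$ is $\eta$-close to $P$, except with probability $\exp(-cn^a\log^2n)$. Almost surely $\Lambda_n$ has no jump at $1$. Hence, when $P_n$ is $\eta$-close to $P$, \eqref{eq:osc} gives, for all $x$,
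\[
\sqrt n\,\big|(\Lambda_n-\Lambda_0)(x)-(\Lambda_n-\Lambda_0)(x_j)\big|\le Cn^{(a-\gamma)/2}\log n\le n^{(a-\gamma)/3}.
\]
On this event, coverage on the grid is equivalent to coverage on $[t_1,t_2]$. Since $L\ge n^\gamma$, the first statement follows.

For the second, $d\eps=(d^4\log n/n)^{1/3}$ tends to zero at a polynomial rate. By \eqref{eq:linear} and \eqref{eq:equiv}, $\max_j|\tilde\Lambda_j-\Lambda_n(x_j)|=o_p(n^{-1/2})$. By \eqref{eq:main}, $\max_j|\tilde\omega_j-\omega(\sigma^2(x_j))|\to0$ in probability. As $\sigma^2$ is continuous, it remains to show that $\tilde q\to q$ in probability.

We use Theorem 2 of Chernozhukov et al.\ (2015). It implies that the Kolmogorov distance between the maxima of two centered Gaussian vectors in $\R^{2k}$ tends to zero, if the variances stay bounded and bounded away from zero and the covariance matrices differ entrywise by $o((\log k)^{-2})$. Apply this, given $\tilde\Sigma$, to the vectors $(\pm G_{p+j}/\omega(\sigma^2(x_j)))_j$ under $N(0,\tilde\Sigma)$ and $N(0,\Sigma_P)$. By the continuity of $\mathbb G$ and the convergence of the weights, the conditional law of $\max_j|G_{p+j}|/\tilde\omega_j$ converges weakly, in probability, to that of $\sup_x|\mathbb G(x)|/\omega(\sigma^2(x))$. The limit is the norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution function is log-concave and strictly between $0$ and $1$ on $(0,\infty)$, and hence continuous and strictly increasing there. The quantiles therefore converge.
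\end{proof}

The map $\Lambda\mapsto\e^{-\Lambda}$ turns $\mathcal B_n$ into a band for the baseline survival function with the same coverage. Replacing $Z$ by $Z-z_0$, and enlarging $K$, gives a band for a subject with covariate $z_0$. We do not claim that the dependence on $d$ in Theorem~\ref{th:main}, or the resulting restriction $a<1/4$, is optimal.
\vskip 3mm

\noindent REFERENCES

{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.~K., Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} 10:1100--1120.

Begun, J.~M., Hall, W.~J., Huang, W.-M., Wellner, J.~A. (1983). Information and asymptotic efficiency in parametric--nonparametric models. {\it Ann. Statist.} 11:432--452.

Carter, A.~V. (2002). Deficiency distance between multinomial and multivariate normal experiments. {\it Ann. Statist.} 30:708--730.

Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probab. Theory Related Fields} 162:47--70.

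Cox, D.~R. (1972). Regression models and life-tables (with discussion). {\it J. Roy. Statist. Soc. Ser. B} 34:187--220.

Dobler, D., Pauly, M., Scheike, T.~H. (2019). Confidence bands for multiplicative hazards models: flexible resampling approaches. {\it Biometrics} 75:906--916.

Durot, C., Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

Gu, M. (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. {\it Canad. J. Statist.} 20:399--414.

Hall, P., Martin, M.~A. (1988). On bootstrap resampling and iteration. {\it Biometrika} 75:661--671.

Keane, M.~S., O'Brien, G.~L. (1994). A Bernoulli factory. {\it ACM Trans. Model. Comput. Simul.} 4:213--219.

Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. New York: Springer.

Lin, D.~Y., Fleming, T.~R., Wei, L.~J. (1994). Confidence bands for survival curves under the proportional hazards model. {\it Biometrika} 81:73--81.

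Lin, M., Rempala, G., Kenah, E., Lin, Q. (2026). Simultaneous confidence bands for cumulative hazard via exchangeable bootstrap and box calibration. arXiv:2606.30982.

Lopuha\"a, H.~P., Nane, G.~F. (2013). An asymptotic linear representation for the Breslow estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324. arXiv:1505.02570.

Lou, M., Bresler, G., Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Nacu, \c{S}., Peres, Y. (2005). Fast simulation of new coins from old. {\it Ann. Appl. Probab.} 15:93--115.

Strawderman, R.~L., Wells, M.~T. (1997). Accurate bootstrap confidence limits for the cumulative hazard and survivor functions under random censoring. {\it J. Amer. Statist. Assoc.} 92:1356--1374.

Tsiatis, A.~A. (1981). A large sample study of Cox's regression model. {\it Ann. Statist.} 9:93--108.

Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. {\it J. Comput. Phys.} 71:21--33.

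}

\end{document}
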